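# Energy cost of memory in cooperative synapses: from a single dendrite to a branched tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much power a dendritic tree needs in order to keep one bit. The model consists of $N$ two-state synapses, four at each node of a tree of degree at most three. Their transition rates are local, cooperative (monotone), and lie between $N^{-\eta}$ and $1$, where $\eta>0$ is fixed but arbitrarily small. It is proved that, for large $N$, a memory lifetime $T_m\ge\exp(N^a)$ with $0<a<1$ requires a steady-state entropy production rate of at least $N^{2a-1-O(\eta)}$. Conversely, on every such tree of logarithmic diameter, suitably chosen site-dependent rates give this lifetime at the cost $N^{2a-1+\eta}$. On these trees the minimal power is therefore $(\ln T_m)^2/N$, up to a factor $N^{O(\eta)}$. For $a<1/2$ and small $\eta$, the power used by the whole tree can tend to zero. On an unbranched dendrite, the same lifetime costs at least $N^{a-O(\eta)}$.

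> *"More is different."*
> — Philip W. Anderson (1972) [1]

## 1. Introduction: A long memory needs power, but how much?

Karbowski [2] describes synaptic memory in two ways. In the first, all synapses feel the firing rate of one neuron. Their mean weight is bistable, and its lifetime grows exponentially with the number of synapses. In the second, developed with Urban [3], the synapses sit along one unbranched dendrite and follow Glauber-like dynamics with nearest-neighbor interactions. The energy cost is measured by entropy production, and positive cooperativity is found to increase the memory time per unit of energy [3].

Dendrites, however, branch. Can purely local cooperation on a tree give lifetimes approaching those of the first model? If so, what is the least power needed, and how does it depend on the shape of the tree?

Some power is necessary. Berger, Kenyon, Mossel and Peres [4] showed that equilibrium Glauber dynamics on a tree relaxes in polynomial time at any fixed temperature. Far from equilibrium, long memory is possible even on a line, by the hierarchical construction of Gács [5]. The closest earlier work is that of Tobias, Stahl and Khemani [6]. From a self-consistent approximation and simulations, they find stretched-exponential lifetimes for a majority rule on the Cayley tree. Their rule is uniform and has a fixed noise level, but all its bonds are strongly nonreciprocal. Tanabe [7] obtains the minimal dissipation per stored bit in a different setting, where repair may be nonlocal and the noise is counted as a separate dissipative channel.

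Here we show that a tree can keep a bit for a stretched-exponential time while staying very close to equilibrium, and we determine how close. For cooperative synapses, the logarithm of the lifetime is limited by the *sum* of the local thermodynamic forces, whereas dissipation is governed by the sum of their *squares*. It therefore pays to spread the force thinly. A tree of logarithmic diameter can gather such a force and use it, and a line cannot. The results concern cooperative rules with rates in $[N^{-\eta},1]$, and the upper and lower bounds agree up to a factor $N^{O(\eta)}$.

Section 2 defines the model and states two theorems. Section 3 proves the lower bound on the energy cost. Section 4 builds a memory and computes its cost, and Section 5 estimates its lifetime. Three auxiliary lemmas are proved in the Appendices.

## 2. Cooperative synapses on a dendritic tree.

### *Stochastic dynamics.*

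A *dendrite* is a finite tree of degree at most three. Each node carries four synapses with states $s_i=\pm1$, and $N$ is the total number of synapses. In the notation of [2], a node has $K=16$ states. Two synapses are *neighbors* if they lie at the same node or at adjacent nodes.

Synapse $i$ jumps from $-1$ to $+1$ at rate $w_i^+(s)$, and back at rate $w_i^-(s)$. These rates depend only on the neighbors of $i$, may vary with $i$, and satisfy
$$\epsilon\le w_i^\pm\le1,\qquad 0<\epsilon\le \tfrac12. \tag{1}$$
The synapses are *cooperative* if every $w_i^+$ is nondecreasing, and every $w_i^-$ nonincreasing, in the states of the neighbors.

We use the standard coupling of such processes [8]. Each synapse has a Poisson clock of rate 2. Each ring comes with a fair sign $\pm$ and a uniform number $U\in[0,1]$, and the synapse takes that sign if $U\le w_i^\pm$. Let two systems use the same rings. Suppose that, whenever the state of the first is below that of the second, its upward rates are no larger and its downward rates are no smaller. Then the first system stays below the second if it starts below. All comparisons in this paper are of this kind.

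### *Entropy production and memory lifetime.*

Let $e$ run over pairs of configurations that differ at one synapse, and let $j_e,j'_e$ be the two stationary probability fluxes across $e$. As in [2], the energy cost per unit time is the entropy production rate [9]
$$\dot S=\sum_e (j_e-j_e')\ln\frac{j_e}{j_e'}. \tag{2}$$

The *memory lifetime* $T_m$ is the first time at which the distributions started from any two configurations are within total variation distance $1/2$. After that time, no readout can guess a fair bit encoded in the initial state with probability above $3/4$.

### *Main results.*

**Theorem 1.** *There is an absolute constant $C$ such that all cooperative rates satisfying Eq. (1), on any dendrite, obey*
$$\ln T_m\le \epsilon^{-C}\min\Big\{\sqrt{N\dot S},\;V\dot S\Big\}+C\ln(1/\epsilon)\ln N. \tag{3}$$
*Here $V$ is the largest number of nodes in a ball of radius $\epsilon^{-C}\ln N$.*

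**Theorem 2.** *Fix $0<a<1$, $\eta>0$ and $D>0$. For all sufficiently large $N$, every dendrite of diameter at most $D\ln N$ admits cooperative rates in $[N^{-\eta},1]$ for which*
$$T_m\ge\exp(N^a),\qquad \dot S\le N^{2a-1+\eta}. \tag{4}$$

Let $\dot S_{\min}$ be the infimum of $\dot S$ over cooperative rates in $[N^{-\eta},1]$ with $T_m\ge\exp(N^a)$. For large $N$, the two theorems give
$$\begin{aligned}
\dot S_{\min}&=N^{2a-1+O(\eta)}&&\text{on trees of logarithmic diameter},\\
\dot S_{\min}&\ge N^{a-O(\eta)}&&\text{on the line}.
\end{aligned} \tag{5}$$
No dendrite does better than the first formula. The second holds for any family of dendrites in which the size of a ball is bounded by a fixed polynomial in its radius.

Both proofs use a version of the cutwidth bound of [4], derived in Appendix A. From now on, $C$ and $c$ denote positive constants whose values may change.

**Lemma 1.** *Let $\nu\propto e^H$ be a distribution on the states of some of the synapses. Suppose that $H$ has one term per synapse, depending only on that synapse and its neighbors and bounded in absolute value by $B\ge1$. Then any single-flip dynamics in detailed balance with $\nu$, with rates at least $e^{-B}$, has spectral gap at least $N^{-CB}$, where $C$ is absolute.*

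## 3. Lower bound on the energy cost.

In this section we prove Theorem 1. All constants are absolute.

### *Entropy production controls the thermodynamic forces.*

Write $g_i=\ln(w_i^+/w_i^-)$ and $\nabla_iF=F|_{s_i=1}-F|_{s_i=-1}$. The cycle in which synapses $i,j,i,j$ flip in turn has the affinity
$$A_{ij}=\nabla_i g_j-\nabla_j g_i,$$
which vanishes unless $i$ and $j$ are neighbors. Put $A_i=\sum_{j\ne i}\max_s|A_{ij}|$. By Eq. (1), $A_i\le C\ln(1/\epsilon)$.

Two neighbors $i,j$, together with all their neighbors, make up at most 32 synapses. Every pattern on this set has stationary probability at least $(\epsilon/2)^{32}$. Indeed, it suffices that the last ring at each synapse had the required sign and $U\le\epsilon$.

By the log-sum inequality, the part of Eq. (2) due to flips of $i$ and $j$ can only decrease if the fluxes are summed over all synapses outside this set. After summing, keep only the four edges of the cycle that maximizes $|A_{ij}|$. Their fluxes are at least $\epsilon^C$, and their four logarithmic flux ratios add up to $A_{ij}$. Since $(x-y)\ln(x/y)\ge\min(x,y)\ln^2(x/y)$, these edges contribute at least $\epsilon^C\max_s A_{ij}^2$. Each synapse has at most 15 neighbors, so
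$$\sum_iA_i^2\le\epsilon^{-C}\dot S. \tag{6}$$

### *Two equilibrium systems enclose the dynamics.*

Number the synapses and put $n_i=(1+s_i)/2$. Let $s^{<i}$ be obtained from $s$ by setting synapses $i,\dots,N$ to $-1$. Define $H(s)=\sum_in_i\,g_i(s^{<i})$. Then
$$\nabla_iH=g_i(s^{<i})+\sum_{j>i}n_j\nabla_ig_j(s^{<j}),\qquad
g_i(s)=g_i(s^{<i})+\sum_{j>i}n_j\nabla_jg_i(s^{<j}),$$
and hence $|\nabla_iH-g_i|\le A_i$. Set
$$X=\sum_iA_in_i,\qquad \nu_u=Z_u^{-1}e^{H+uX},\qquad -1\le u\le1. \tag{7}$$

Keep the downward rates, and replace the upward rates by $w_i^-\exp(\nabla_iH\pm A_i)$. The two resulting systems satisfy detailed balance with $\nu_{\pm1}$. Because the original rates are cooperative, the $+$ system stays above the original one and the $-$ system stays below it. By Lemma 1, both have spectral gap at least $\lambda=N^{-C\ln(1/\epsilon)}$.

Let $\omega=\sum_s\min\{\nu_1(s),\nu_{-1}(s)\}$ be the overlap of the two equilibria. Since $\nu_1/\nu_{-1}\ge\exp(-2\sum_iA_i)$, Eq. (6) and the Cauchy–Schwarz inequality give
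$$\ln(1/\omega)\le\epsilon^{-C}\sqrt{N\dot S}. \tag{8}$$
Another use of Cauchy–Schwarz, together with $(\ln Z_u)''=\mathrm{Var}_{\nu_u}X$, gives
$$2\omega\ge\Big(\sum_s\sqrt{\nu_1\nu_{-1}}\Big)^2=\frac{Z_0^2}{Z_1Z_{-1}}\ge\exp\Big(-\max_u\mathrm{Var}_{\nu_u}X\Big).$$

Under $\nu_u$, fixing the states at both ends of an edge makes its two sides independent. Along a path, the states of successive disjoint pairs of nodes thus form a Markov chain, whose transition probabilities are at least $\epsilon^C$. Covariances of the $n_i$ at distance $d$ are therefore at most $(1-\epsilon^C)^{d/2-1}$ in absolute value. This is below $1/N$ outside the balls that define $V$, if the constant in Theorem 1 is large enough. Consequently $\mathrm{Var}_{\nu_u}X\le(4V+1)\sum_iA_i^2$, and
$$\ln(1/\omega)\le\epsilon^{-C}V\dot S+\ln2. \tag{9}$$

### *Overlap limits the lifetime.*

Every configuration has probability at least $\epsilon^{CN}$ under $\nu_{\pm1}$. Thus, from any start, both enclosing systems are within total variation distance $\omega/4$ of equilibrium at the time
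$$t_0=\lambda^{-1}\big[CN\ln(1/\epsilon)+\ln(4/\omega)\big].$$

Let $P_t$ be the semigroup of the original system, and let $F$ be increasing with values in $[0,1]$. Then $P_{t_0}F$ is increasing, and
$$\max P_{t_0}F-\min P_{t_0}F\le\nu_1[F]-\nu_{-1}[F]+\frac\omega2\le1-\frac\omega2.$$
This contraction of the range can be iterated. We apply it to each $n_i$. All trajectories lie between those started from the all-plus and all-minus states, so the probability that they have not all merged at time $mt_0$ is at most $N(1-\omega/2)^m$. Hence
$$T_m\le t_0\big\lceil(2/\omega)\ln(2N)\big\rceil.$$
Together with Eqs. (8) and (9), this proves Theorem 1. ∎

## 4. A memory close to equilibrium.

We now turn to Theorem 2. From here on, constants may depend on $a,\eta,D$, and $N$ is sufficiently large. We use Glauber rates [10],
$$w_i^\pm=\frac1{1+e^{\mp2h_i}},\qquad h_i=\sum_jJ_{ij}s_j,\qquad J_{ij}\ge0, \tag{10}$$
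which are cooperative. A *bond* is a reciprocal coupling $J_{ij}=J_{ji}$.

The bit will be held in many small, slow clusters, called *stores*. A fast layer polls the stores and carries the result through the whole tree. This layer is often wrong, but the stores respond only to its time average. Each store receives the result through a large *collector*, on which the fast layer acts very weakly and in one direction only.

### *Parameters and geometry.*

Put $\kappa=\min(\eta,1-a)/300$ and $Q=\lceil N^\kappa\rceil$, and define
$$\begin{gathered}
\alpha=Q^{-4},\quad\Delta=Q^{-9},\quad\rho=Q^{-17},\quad\beta=Q^{-25},\quad\gamma=Q^{-27},\quad\zeta=Q^{-34},\\
G=Q^{56},\qquad M=\lceil N^a\rceil Q^{67}.
\end{gathered} \tag{11}$$
Note that $\rho^2=\beta\Delta=\zeta$.

Define the constant $J$ by $\tanh J=\theta=e^{-\kappa/(2D)}$. In a zero-field Ising tree with bonds $J$, spins at distance $d$ have correlation $\theta^d$, and
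$$\theta^d\ge1/Q\qquad\text{for }d\le D\ln N+1. \tag{12}$$

By Lemma 1, every equilibrium Ising system on the dendrite with local fields $|h_i|\le4J+1$ has spectral gap at least $N^{-C_1}$, where $C_1$ depends only on $J$. Put $W=N^{C_1+4}$, and fix an integer $p$, independent of $N$, such that
$$WN^2\zeta^p\le\zeta. \tag{13}$$

The next lemma, proved in Appendix B, supplies the stores.

**Lemma 2.** *Every subtree of the dendrite with at least $N^{(1-a)/2}$ nodes contains a subtree of bounded size with the following property. If one spin is placed at each of its nodes, then every sequence of single flips from all-plus to all-minus visits a configuration with at least $p$ disagreeing edges.*

Let $k$ be a constant bounding the number of shapes of these small subtrees, each with one marked node.

Any dendrite with at least $2m\ell$ nodes contains $m$ disjoint subtrees of exactly $\ell$ nodes. To see this, root it at a leaf and repeatedly remove a minimal descendant subtree with at least $\ell$ nodes. Such a subtree has fewer than $2\ell$ nodes, and it can be trimmed to size $\ell$.

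Applying this twice, we find $kG$ disjoint subtrees, called *groups*. Each contains $kM$ disjoint subtrees, called *blocks*, of size
$$\ell=\Big\lfloor\frac{N}{16k^2GM}\Big\rfloor\ge N^{(1-a)/2}.$$
In each block, choose a subtree from Lemma 2 and mark one of its nodes as the *port*. By the pigeonhole principle, we can keep $G$ groups, with $M$ blocks in each, so that all these marked subtrees have the same shape.

### *Synaptic couplings.*

Call the four synapses at a node $y,v,x,z$. Those at the port of block $b$ carry the subscript $b$. The couplings are as follows.

1. The $y$ synapses have bonds $J$ along all edges of the dendrite.
2. The $v$ synapses have bonds $J$ along all edges inside each group. At one marked node of each group, $v$ and $y$ are joined by a bond $J$.
3. The $x$ synapses have bonds $J$ along all edges inside each block. They form its collector.
4. The $z$ synapses of the small subtree in each block have bonds $\frac12\ln(1/\zeta)$. They form its store.
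5. There is a bond $\rho$ between $z_b$ and $x_b$. There is also a bond $\delta_b=\gamma\theta^{-d_b}/(QM)$ between $z_b$ and $v_b$. Here $d_b$ counts the $J$-bonds from $v_b$ to the marked $y$ synapse of its group. By Eq. (12), $\delta_b\le\gamma/M$.
6. At every node of every block, $y$ acts on $x$ with strength $\alpha/\ell$, and $x$ does not act back.

All other couplings vanish. Every rate is at least $c\zeta^3\ge N^{-\eta}$.

### *Energy cost.*

Only item 6 breaks detailed balance. Thus $\ln(j_e/j_e')$ is the increment of a function of the configuration, plus a force $F_e$. We have $|F_e|=2\alpha/\ell$ for flips of the $GM\ell$ collector synapses, and $F_e=0$ otherwise. Increments contribute nothing to Eq. (2), because the stationary current has zero divergence.

Each synapse flips at rate at most 1, and $(x-y)\ln(x/y)\ge2(x-y)^2/(x+y)$. Therefore
$$\dot S^2=\Big(\sum_e(j_e-j'_e)F_e\Big)^2\le\frac{\dot S}2\sum_e(j_e+j_e')F_e^2\le\dot S\,\frac{2\alpha^2GM}{\ell}.$$
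It follows that
$$\dot S\le CN^{2a-1}Q^{246}\le N^{2a-1+\eta}, \tag{14}$$
which is the cost claimed in Theorem 2.

## 5. Memory lifetime.

### *Response of a single store.*

Let $\oplus$ and $\ominus$ be the all-plus and all-minus states of a store. Let $\Gamma(t)$ be the equilibrium autocorrelation of the port spin in an isolated store. By detailed balance, $\Gamma$ is a mixture of decaying exponentials. Hence $R(t)=-\Gamma'(t)$ is positive and decreasing.

A store has bounded size. In equilibrium, the states other than $\oplus$ and $\ominus$ therefore have total probability $O(\zeta)$. Those with at least $p$ disagreeing edges have probability $O(\zeta^p)$, and the flux into them is of the same order. Lemma 2 gives $1-\Gamma(t)=O(\zeta+t\zeta^p)$, so by Eq. (13),
$$\int_0^{WN^2}R(t)\,dt=O(\zeta). \tag{15}$$

Define the time $\tau$ by $\Gamma(\tau)=1-\Delta$. Equation (15) shows that $\tau>WN^2$. Also $\tau\le N^C$, since a store has boundedly many states and its rates are at least $c\zeta^3$.

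Let the *sign* $\phi$ of a store be $+1$ in the state $\oplus$ and $-1$ otherwise. The next lemma, proved in Appendix C, is a fluctuation-dissipation formula whose error does not grow with time.

**Lemma 3.** *Start an isolated store from $\oplus$ or $\ominus$, and apply a prescribed piecewise constant field $u(t)$ to its port, with $|u|\le2\rho$. Uniformly in $t$ and $u$,*
$$\langle\phi(t)\rangle=\phi(0)\Gamma(t)+\int_0^tR(t-t')u(t')\,dt'+O(\zeta). \tag{16}$$

The *bias* of a group is the mean sign of its $M$ stores. It is at most the mean of their port spins.

**Lemma 4.** *Let a group start with bias at least $\beta_0\in\{\beta,\beta/2\}$. Suppose that the outside field on each of its ports is always at least $-2\rho$. At any fixed time $t\le\tau$, its bias is at least $\beta_0/2$, except with probability at most $e^{-cQN^a}$.*

*Proof.* Each store stays above an isolated copy in the constant field $-2\rho$. The copy starts from $\oplus$ if the store does, and from $\ominus$ otherwise. These copies are independent. By Eq. (16), their expected bias is at least
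$$\beta_0(1-\Delta)-2\rho\Delta-O(\zeta)\ge\tfrac34\beta_0.$$
Hoeffding's inequality [11] bounds the failure probability by $e^{-cM\beta^2}\le e^{-cQN^a}$. ∎

### *Signal received by a collector.*

Fix a group $\mathcal G$. The *reduced system* is obtained by freezing all stores of $\mathcal G$ at $\ominus$. It stays below the true system, and it does not use the clocks of the frozen stores.

**Lemma 5.** *Start the reduced system from any state in which all other groups have bias at least $\beta/2$. Then, for every block $b$ of $\mathcal G$,*
$$\frac1W\int_0^W\langle x_b(t)\rangle\,dt\ge\tfrac14Q^{-7}. \tag{17}$$

*Proof.* We first lower the system to one in detailed balance. Freeze all collectors other than that of $b$ at $-1$. At each node $i$ of block $b$, add the nonpositive field $(\alpha/\ell)(x_i-1)$ to $y_i$. The new system stays below the reduced one. It is reversible, with a Gibbs distribution $\pi$ in whose exponent item 6 appears as $(\alpha/\ell)\sum_{i\in b}(x_i-1)y_i$. It suffices to prove Eq. (17) for this system.

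*Equilibrium signal.* Condition $\pi$ on a state of the stores in which all other groups have bias at least $\beta/4$. In each such group, the stores couple to the $v$ synapses through the term $\sum_{b'}\delta_{b'}z_{b'}v_{b'}$, whose absolute value is at most $\gamma$. Summing over these $v$ synapses leaves a field on the marked $y$ synapse, equal to
$$\sum_{b'}\delta_{b'}\theta^{d_{b'}}z_{b'}+O(\gamma^2)\ge\frac{\gamma\beta}{4Q}-O(\gamma^2)\ge h_0,\qquad h_0=Q^{-54}.$$

Let $\langle\cdot\rangle_0$ denote the average with only these fields and the remaining $J$-bonds. We claim that
$$\langle y_i\rangle_0\ge\frac1{2Q^2}\qquad\text{at every node }i. \tag{18}$$
We use the Griffiths inequalities [12]. They state that, for nonnegative bonds and fields, products of spins are nonnegatively correlated and have means that increase with the fields. We may thus lower all $G-1$ fields to $h_0$.

Let $Y$ be the sum of the $G-1$ marked spins, and let $\psi(h)$ be the logarithm of the zero-field average of $e^{hY}$. Condition one spin to be $+1$, and apply Jensen's inequality and Eq. (12). By convexity of $\psi$, this gives
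$$h_0\langle Y\rangle_0=h_0\psi'(h_0)\ge\psi(h_0)\ge\frac{h_0(G-1)}Q-\ln2\ge\frac{h_0(G-1)}{2Q}.$$
So some marked spin $y_o$ has mean at least $1/(2Q)$. Equation (18) follows from $\langle y_i\rangle_0\ge\langle y_iy_o\rangle_0\langle y_o\rangle_0$.

The terms omitted from $\langle\cdot\rangle_0$ add up to
$$E=\frac\alpha\ell\sum_{i\in b}(x_i-1)y_i-\rho x_b-\sum_{b'\in\mathcal G}\delta_{b'}v_{b'},\qquad|E|\le3\alpha.$$
Under $\langle\cdot\rangle_0$, the collector is symmetric and independent of the rest. Hence
$$\pi[x_b\mid\text{stores}]=\langle x_bE\rangle_0+O(\alpha^2)\ge\frac\alpha{2Q^3}-\rho-O(\alpha^2)\ge\tfrac13Q^{-7}. \tag{19}$$

*Approach to conditional equilibrium.* We use the entropy argument familiar from hydrodynamic limits [13]. Let $f_t$ be the density of the time-$t$ distribution with respect to $\pi$, and put
$$\chi_t=\pi\big[\mathrm{Var}_\pi(\sqrt{f_t}\mid\text{stores})\big].$$
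The Kullback–Leibler divergence $\pi[f_t\ln f_t]$ starts below $\ln(1/\min\pi)\le N^2$. Its rate of decrease is at least four times the Dirichlet form of $\sqrt{f_t}$. With the stores fixed, the other synapses have gap at least $N^{-C_1}$, so this rate is at least $4N^{-C_1}\chi_t$. Thus the average of $\chi_t$ over $[0,W]$ is at most $N^{-2}$.

Put $m_t=\pi[\sqrt{f_t}\mid\text{stores}]$. Cauchy–Schwarz gives $\pi|f_t-m_t^2|\le2\sqrt{\chi_t}$. Moreover, $\pi\big|\pi[f_t\mid\text{stores}]-m_t^2\big|=\chi_t\le\sqrt{\chi_t}$. Consequently $\langle x_b(t)\rangle$ differs by at most $3\sqrt{\chi_t}$ from the time-$t$ expectation of $\pi[x_b\mid\text{stores}]$. The time average of this error is at most $3/N$.

By Lemma 4, the condition under which Eq. (19) holds fails at time $t\le W$ with probability at most $Ge^{-cQN^a}$. Both errors are $o(Q^{-7})$, which proves Eq. (17). ∎

### *Averaging of the signal in time.*

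Call a configuration *good* if every group has bias at least $\beta$. Start the true system from a good configuration, and consider the reduced system for a group $\mathcal G$. We claim that in the reduced system, except with probability at most $N^Ce^{-cQN^a}$,
$$\int_0^\tau R(\tau-t)x_b(t)\,dt\ge\tfrac15\Delta Q^{-7}\qquad\text{for all blocks }b\text{ of }\mathcal G. \tag{20}$$

Take the windows $[jW,(j+1)W]$ contained in $[0,\tau-WN^2/2]$, and give them the weights $q_j=WR(\tau-jW)$. Since $R$ decreases, the integral of $R(\tau-t)$ over window $j$ lies between $q_j$ and $q_{j+1}$. The integral of $R$ over $[0,\tau]$ is $\Delta$. With Eq. (15), we obtain
$$\Delta-O(\zeta)\le\sum_jq_j\le\Delta,\qquad q_j\le2\Delta/N^2. \tag{21}$$
Let $X_j$ be the average of $x_b$ over window $j$. The integral in Eq. (20) is then at least $\sum_jq_jX_j-O(\zeta)$.

Replace $X_j$ by 1 whenever the hypothesis of Lemma 5 fails at time $jW$. There are at most $N^C$ windows and groups, so by Lemma 4 a replacement occurs with probability at most $N^Ce^{-cQN^a}$. The modified variables lie in $[-1,1]$. By the Markov property and Lemma 5, their conditional means given the past are at least $Q^{-7}/4$.

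By Eq. (21), $\sum_jq_j^2\le2\Delta^2/N^2$. The martingale form of Hoeffding's inequality [11] now gives
$$\Pr\Big[\sum_jq_j\big(X_j-\tfrac14Q^{-7}\big)<-\Delta Q^{-8}\Big]\le e^{-cN^2Q^{-16}}\le e^{-N}.$$
A union bound over the blocks proves Eq. (20).

### *Renewal of the memory.*

Condition on a trajectory of the reduced system that satisfies Eq. (20). In the true system, the outside field on the port of block $b$ is at least
$$u_b(t)=\rho x_b(t)-\gamma/M,$$
where $x_b(t)$ is taken from that trajectory. Each store of $\mathcal G$ therefore stays above an isolated copy driven by $u_b$, started as in the proof of Lemma 4.

These copies use clocks on which we have not conditioned. They are thus conditionally independent, and Lemma 3 applies to each. Their expected bias at time $\tau$ is at least
$$\beta(1-\Delta)+\tfrac15\rho\Delta Q^{-7}-O(\zeta)=\beta+\tfrac15Q\zeta-O(\zeta). \tag{22}$$
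By Hoeffding's inequality, their bias is below $\beta$ with probability at most $e^{-cMQ^2\zeta^2}\le e^{-cQN^a}$.

Summing over the groups, we find that a good configuration is followed after time $\tau$ by a good configuration, except with probability at most
$$N^Ce^{-cQN^a}\le e^{-2N^a}.$$
The all-plus configuration is good. Starting there, after $\lceil e^{N^a}\rceil$ periods of length $\tau$, more than half of the stores are in the state $\oplus$ with probability $1-o(1)$.

The rates in Eq. (10) are invariant under reversal of all signs. From the all-minus start, more than half of the stores are therefore in the state $\ominus$ at that time, with the same probability. These two events are disjoint and $\tau\ge1$, so $T_m\ge\exp(N^a)$. With Eq. (14), this proves Theorem 2. ∎

## 6. Concluding remarks.

For cooperative synapses, the shape of the dendrite changes how the cost of memory scales. On a line, the power must grow essentially as fast as $\ln T_m$. On a tree of logarithmic diameter, it is lower by a factor of about $N/\ln T_m$, the number of synapses over which each unit of force can be spread. The lifetime $\exp(\sqrt N)$ marks the boundary between vanishing and diverging power.

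The small remaining dissipation is essential. If the one-way couplings of strength $\alpha/\ell$ are removed, Theorem 1 shows that the lifetime falls to at most $\exp(C\ln^2N)$. It is also only the *rate* of dissipation that is small, and not the energy spent over the whole lifetime. The cost of writing the bit is not counted.

The construction establishes a limit of the model and is not a description of real spines. Its rates are designed site by site, it uses exact symmetry between the two signs, and it needs extremely large $N$. Moreover, trees with bounded edge lengths and bounded density in three dimensions have polynomial growth, so asymptotically they obey the second formula in Eq. (5).

Two questions are left open. The first is whether Theorem 2 holds with rates bounded below independently of $N$. The second is whether competition between synapses, which destroys the comparison used in Section 3, can bring the cost below $(\ln T_m)^2/N$ by a power of $N$.

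## Appendix A.

In this Appendix we prove Lemma 1, following the path argument of [4].

Root the dendrite at a leaf. List its nodes in depth-first order, always entering the smaller child subtree first, and list the synapses accordingly. An edge leaving an initial segment of nodes starts either at the last node listed or at an ancestor whose larger child is still unvisited. Passing up through such an ancestor at least doubles the size of the subtree. So $O(\ln N)$ edges leave the segment, and $O(\ln N)$ terms of $H$ involve both sides of any cut in the list of synapses. The product of the marginals of $\nu$ on the two sides is therefore at most $N^{CB}\nu$.

Take independent samples $s,s'$ from $\nu$, and turn $s$ into $s'$ one synapse at a time, in the listed order. Each intermediate configuration is distributed as such a product of marginals. By Cauchy–Schwarz,
$$\mathrm{Var}_\nu F=\tfrac12\big\langle(F(s)-F(s'))^2\big\rangle\le N^{CB}\sum_i\nu\big[(\nabla_iF)^2\big].$$
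The last sum is at most $2e^B$ times the Dirichlet form of $F$, and the lemma follows.

## Appendix B.

In this Appendix we prove Lemma 2.

Consider first the complete binary tree of depth $m$. If a configuration has fewer than $p$ disagreeing edges, its number of plus spins is a sum of $p$ terms, each equal to $0$ or $\pm(2^j-1)$ with $1\le j\le m+1$. One term accounts for the root, and one for each disagreeing edge. This allows at most $(2m+3)^p$ values.

A sequence of single flips from all-plus to all-minus passes through all $2^{m+1}$ possible numbers of plus spins. Hence this tree has the required property for a large constant $m$. So does any subdivision of it, as one sees by looking only at the original nodes.

It remains to find a subdivision of bounded size. Root the given subtree at a leaf, so that each node has at most two children. Consider a node together with its descendants down to distance $r$. Within this truncated tree, let the *rank* of a node be the greatest depth of a complete binary tree that has a subdivision among that node and its descendants. At every fork, at least one child has lower rank than its parent. Label one such child *minor*.

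If the top node has rank below $m$, a downward path enters fewer than $m$ minor children. The path is determined by its length and by the positions of these steps. The truncated tree then has at most $(r+1)^m$ nodes. If this held for every top node, the whole subtree would have at most
$$(r+1)^{m\lceil D\ln N/r\rceil}$$
nodes. For a large constant $r$, this is less than $N^{(1-a)/2}$, a contradiction. Thus some truncated tree contains the desired subdivision, which has at most $2^{r+1}$ nodes.

## Appendix C.

In this Appendix we prove Lemma 3. The argument gives a time-dependent counterpart, for reversible chains, of O'Cinneide's entrywise perturbation bound for stationary distributions [14].

Let $\mathcal L$, $P_t$ and $\nu$ be the generator, semigroup and Gibbs distribution of an isolated store, and let $\Omega$ be its bounded number of states. For an edge $e$ between two states, write $c_e$ for the equilibrium flux and $\nabla_e$ for the difference across it. We first show that every function $g$ satisfies
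$$\int_0^\infty\sum_ec_e|\nabla_eP_tg|\,dt\le\Omega^3\,\nu|g|. \tag{23}$$

The function $t\mapsto\nabla_eP_tg$ is a combination of at most $\Omega$ real exponentials, so it changes sign at most $\Omega-1$ times. On an interval $[t_1,t_2]$ of constant sign, put $\Phi=\int_{t_1}^{t_2}P_tg\,dt$. If $\nabla_e\Phi\ne0$, let $\Lambda$ be the set where $\Phi$ is at least its larger value on $e$. Then $\Phi$ decreases across every edge leaving $\Lambda$, including $e$. Therefore
$$c_e|\nabla_e\Phi|\le-\nu[1_\Lambda\mathcal L\Phi]=\nu\big[1_\Lambda(P_{t_1}g-P_{t_2}g)\big]\le2\nu|g|.$$
Summing over at most $\Omega$ intervals and $\Omega^2/2$ edges gives Eq. (23).

Let $z$ be the port spin. Replace the initial state $\oplus$ or $\ominus$ by the distribution with density $f_0=1\pm z$ relative to $\nu$. This changes the law at all times by $O(\zeta)$ in total variation. Let $f_t$ be the resulting density in the field $u(t)$.

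By Eq. (10), a field $u$ multiplies the port rates by factors whose first two derivatives in $u$ are uniformly bounded for $|u|\le1$. Denote the perturbed generator by $\mathcal L_u$, and its derivative at zero by $\mathcal L'$. Duhamel's formula reads
$$\nu[(f_t-P_tf_0)g]=\int_0^t\nu\big[f_{t'}(\mathcal L_{u(t')}-\mathcal L)P_{t-t'}g\big]\,dt'. \tag{24}$$

By Eq. (23), the right side is at most $C\rho\sup_{t'}\|f_{t'}\|_\infty\,\nu|g|$ in absolute value. Choose $g$ to be the indicator of a single state, and use $\|P_tf_0\|_\infty\le2$. For large $N$, we obtain
$$\sup_t\|f_t\|_\infty\le3,\qquad\sup_t\|f_t-P_tf_0\|_\infty=O(\rho). \tag{25}$$

Now take $g=z$ in Eq. (24). By Eqs. (23) and (25), replacing $f_{t'}$ by $1\pm P_{t'}z$, and $\mathcal L_u-\mathcal L$ by $u\mathcal L'$, causes a total error $O(\rho^2)=O(\zeta)$.

Under reversal of all spins, $P_{t'}z$ is odd and $\mathcal L'P_{t-t'}z$ is even. The term containing $\pm P_{t'}z$ therefore vanishes. The equilibrium in a constant field is $\nu^{(u)}\propto\nu e^{uz}$, and differentiating $\nu^{(u)}[\mathcal L_uF]=0$ gives $\nu[\mathcal L'F]=-\nu[z\mathcal LF]$. Thus $\nu[\mathcal L'P_{t-t'}z]=R(t-t')$, and
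$$\langle z(t)\rangle=\pm\Gamma(t)+\int_0^tR(t-t')u(t')\,dt'+O(\zeta).$$
Finally, $\phi=z$ on $\oplus$ and $\ominus$, and by Eq. (25) all other states have total probability $O(\zeta)$. This yields Eq. (16).
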